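\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{mainresult}{Main result}

\title{Superharmonic payoffs and central equilibria\\
for competing random walks on a path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players pick starting vertices on a finite path and run independent
rate-one random walks, and a vertex goes to whoever visits it first. Si proved
that the optimal strategies are the probability measures on the center of the
path. That proof uses a degree-six barrier, an aggregate estimate for exits
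from rectangles, and computer verification of finitely many cases. We give a
short proof that needs none of these. The payoff is an outer gain minus an
inner deficit, and each part is compared with a quadratic polynomial by the
discrete minimum principle in the two starting positions. The argument shows
that, on the path with \(n\) vertices, the more central of two starts has a
strict expected advantage whenever the starts are at distance at most
\(n/2\). For reflected Brownian motions on the unit interval, it also
improves Si's cubic stability bound at the midpoint to a quadratic one.
\end{abstract}

\tableofcontents

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

Suppose that two random walkers divide a path by the rule of first arrival,
and that each may decide where to begin. One expects the center to be the best
choice, and Si~\cite{si} proved that it is. The difficulty is that two effects
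work against each other. The more central walker has more territory behind it,
where it is the favorite. Its opponent has a reflecting endpoint closer behind
it, and so tends to arrive first at the vertices between the two starts. The
balance can be close: on four vertices, a center beats the farther endpoint by
an expected \(3/182\) of a vertex above an even split.

The proof in \cite{si} fixes one start at the center and estimates the
contributions of the individual targets. Here both starts vary, and the
targets are summed before anything is estimated. The probability of winning a
given target is harmonic in the pair of starts unless one of them is the
target. The Laplacian of a sum over targets therefore involves only two
targets, and a coupling determines its sign. What remains is a comparison with
quadratic polynomials on the boundary of a triangle.

\subsection*{Related work and attribution}

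Coloring by first arrival goes back to Gomes J\'unior, Lucena, da Silva, and
Hilhorst~\cite{gomes}, who computed first-visit probabilities on a cycle by
Green's functions. Miller~\cite{miller} studied the fluctuations of the
painted territory, and Chatterjee, Nabahi, and Terlov~\cite{cnt} determined
the order of the expected number of interfaces on a cycle. In those works the
starts are not chosen strategically. Treating two walkers on a line as one
walker leaving a planar domain is classical; see, for example, Kundu,
Majumdar, and Schehr~\cite{kms}.

The game, the classification of its equilibria on paths, and its Brownian
limit are due to Si~\cite{si}. We know of no other proof of the
classification. Several of our ingredients also appear in \cite{si}: the
separation of outer from inner targets, the quadratic bound
\eqref{eq:quadratic}, the monotonicity in Lemma~\ref{lem:monotone}, and the
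unfolding of a race into an exit problem for a rectangle, which we need only
for a square. The convergence argument in Section~\ref{sec:limit} is a
condensed form of Si's. All of these are proved below, and no result of
\cite{si} is assumed. The new step is the superharmonicity of the summed
payoffs in Proposition~\ref{prop:super}, together with the barriers that it
makes available.

\subsection*{Main results}

Let \(P_n\) have vertices \(0,\dots,N\), where \(n=N+1\). Both walks jump at
total rate one at every vertex, including the endpoints. Write \(U(a,b)\) for
the expected number of vertices won from \(a\) against an opponent starting at
\(b\), and put \(A(a,b)=U(a,b)-n/2\). A vertex is \emph{central} if it
minimizes the distance to \(N/2\).

\begin{mainresult}[Equilibria of every finite path]
For every \(n\geq1\),
\[
\left|a-\frac N2\right|<\left|b-\frac N2\right|
\quad\text{and}\quad |a-b|\leq\frac n2
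\qquad\Longrightarrow\qquad A(a,b)>0.
\]
In particular, each central vertex strictly defeats each noncentral vertex.
The optimal strategies are the probability measures on the central vertices,
the pure equilibria are the pairs of central vertices, and the mixed
equilibria are the pairs of optimal strategies.
\end{mainresult}

\begin{mainresult}[Brownian limit with quadratic stability]
The normalized payoff \(U/n\) converges, uniformly in the two rescaled starts,
to the payoff \(F\) of the game between independent reflected Brownian motions
on \([0,1]\). For every \(y\in[0,1]\),
\[
F\!\left(\frac12,y\right)-\frac12\geq\frac{(1-2y)^2}{144}.
\]
Hence the midpoint is the only optimal strategy of the limiting game.
\end{mainresult}

The first result contains all of \cite[Theorem~6.1]{si}. The second contains
\cite[Theorem~7.1]{si}, where the lower bound is \(|1-2y|^3/400\). We do not
revisit the results of \cite{si} on random rankings, on cliques with pendant
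leaves, or on the best response to an endpoint. They do not depend on the
finite-path estimates that are replaced here.

\subsection*{Proof architecture}

\noindent\textbf{Finite paths.}
Section~\ref{sec:model} writes \(2A=G-D\), with an outer gain \(G\) and an
inner deficit \(D\). Section~\ref{sec:super} finds the signs of their
Laplacians. Section~\ref{sec:barriers} bounds each by a quadratic polynomial,
using one elementary martingale for each boundary estimate.
Section~\ref{sec:equilibria} subtracts the two bounds. One pair of starts on
\(P_4\) is handled separately, by the inequality \(3/7<4/9\).

\medskip\noindent\textbf{Brownian limit.}
Section~\ref{sec:limit} is not needed for finite paths. It adds one more
barrier for \(D\) and passes to the limit.

\section{Path game, payoff decomposition, and minimum principle}
\label{sec:model}

The walk on \(P_{N+1}\) jumps at rate one to a uniformly chosen neighbor. For
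\(N\geq1\) it can be realized as the \emph{folding}
\(\operatorname{dist}(S_t,2N\mathbb Z)\) of a rate-one simple random walk
\(S\) on \(\mathbb Z\). Let \(X\) and \(Y\) be independent walks on the path,
started at \(a\) and \(b\), with hitting times \(\tau^X_z\) and \(\tau^Y_z\).
Define
\[
q_z(a,b)=\Pr(\tau^X_z<\tau^Y_z)+\tfrac12\Pr(\tau^X_z=\tau^Y_z),
\qquad
U(a,b)=\sum_{z=0}^Nq_z(a,b).
\]
Almost surely the walks never jump together, so a tie requires \(a=b=z\).
Exchanging the players and reflecting the path give
\begin{equation}\label{eq:symmetry}
q_z(a,b)=1-q_z(b,a)=q_{N-z}(N-a,N-b).
\end{equation}
Thus \(A=U-n/2\) is skew-symmetric and the zero-sum game with matrix \(A\) has
value zero. A probability measure \(\mu\) is \emph{optimal} if
\(\sum_a\mu(a)A(a,b)\geq0\) for all \(b\), and a vertex \(a\) is \emph{safe}
if \(\delta_a\) is optimal. As in any finite zero-sum game, the equilibria are
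the pairs of optimal strategies.

We work in the triangle
\[
\mathcal T=\{(a,b)\in\mathbb Z^2:0\leq b\leq a\leq N-b\},
\]
and always abbreviate
\[
d=a-b,\qquad w=N-a-b.
\]
The sides of \(\mathcal T\) are \(b=0\), \(d=0\), and \(w=0\). On
\(\mathcal T\), define the \emph{outer gain} and the \emph{inner deficit} by
\[
G(a,b)=\sum_{z<b\ \text{or}\ z>a}\bigl(2q_z(a,b)-1\bigr),
\qquad
D(a,b)=\sum_{b<z<a}\bigl(1-2q_z(a,b)\bigr).
\]
The targets \(a\) and \(b\) together contribute nothing to \(A\), so
\begin{equation}\label{eq:split}
2A=G-D.
\end{equation}
By \eqref{eq:symmetry}, both \(G\) and \(D\) vanish on the sides \(d=0\) and
\(w=0\). Also \(D=0\) when \(d=1\), since the sum is empty.

At a point of \(\mathcal T\) with \(d,w\geq1\), put
\[
\Delta f(a,b)=f(a+1,b)+f(a-1,b)+f(a,b+1)+f(a,|b-1|)-4f(a,b).
\]
The four points on the right other than \((a,b)\), its \emph{neighbors}, lie
in \(\mathcal T\). The operator \(\Delta\) is twice the generator of
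\((X,Y)\), and conditioning on the first jump gives
\begin{equation}\label{eq:harmonic}
\Delta q_z(a,b)=0\qquad\text{if }z\notin\{a,b\}.
\end{equation}

\begin{lemma}[Minimum principle]\label{lem:minimum}
Let \(\Lambda\) be a set of points of \(\mathcal T\) with \(d,w\geq1\). If
\(\Delta f\leq0\) on \(\Lambda\), and \(f\geq0\) at all neighbors of
\(\Lambda\) outside \(\Lambda\), then \(f\geq0\) on \(\Lambda\).
\end{lemma}

\begin{proof}
If the minimum of \(f\) on \(\Lambda\) were negative, then \(\Delta f\) would
be positive at a minimizer with smallest first coordinate.
\end{proof}

\section{Finite paths: race kernels and superharmonicity}\label{sec:super}

Suppose that \(b\leq a<z\), and let \(\sigma\) be the first time at which
\(X\) and \(Y\) meet. Before \(\sigma\) we have \(Y<X\). If \(X\) reaches
\(z\) before \(\sigma\), it wins \(z\). Otherwise neither walk has visited
\(z\) by time \(\sigma\), and the remaining race is fair. Therefore
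\begin{equation}\label{eq:meeting}
2q_z(a,b)-1=\Pr(\tau^X_z<\sigma)\qquad(b\leq a<z).
\end{equation}

\subsection{Moving a reflecting endpoint}

Take independent walks, a \emph{near} one on \(\{0,\dots,L\}\) started at
\(1\) and a \emph{far} one on \(\{0,\dots,M\}\) started at \(d\), where
\(L\geq1\) and \(M\geq d\geq1\). Let \(\phi_d(L,M)\) be the probability that
the far walk hits \(0\) first.

\begin{lemma}[Monotonicity of the race]\label{lem:monotone}
The probability \(\phi_d(L,M)\) is nondecreasing in \(L\) and nonincreasing in
\(M\). The diagonal value \(\phi_d(L,L)\) is nonincreasing in \(L\).
\end{lemma}

\begin{proof}
For \(L<L'\), run walks \(Z\) on \(\{0,\dots,L\}\) and \(Z'\) on
\(\{0,\dots,L'\}\) from a common start, with the same jump times and the same
coin tosses. Each follows the coin unless an endpoint forces its step. The
difference \(Z'-Z\) is always even and changes by at most two at a jump. It
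can leave zero only when \(Z\) is forced down from \(L\). Hence \(Z\leq Z'\)
at all times, and \(Z\) hits \(0\) no later than \(Z'\). This proves the first
assertion.

By the mirror image of \eqref{eq:meeting}, \(1-2\phi_d(L,L)\) is the
probability that the near walk stays strictly below the far walk until the
near walk hits \(0\). While it stays below, the near walk cannot be at \(L\),
so we may replace it by a walk on \(\mathbb Z\) that does not depend on \(L\).
Replacing the far walk \(Z\) by \(Z'\geq Z\) then only enlarges the event.
\end{proof}

\subsection{Laplacians of the summed payoffs}

\begin{proposition}[Superharmonicity]\label{prop:super}
Let \((a,b)\in\mathcal T\) with \(w\geq1\).
\begin{enumerate}
\item[(i)] If \(d\geq1\) and \(b\geq1\), then \(\Delta G(a,b)\leq0\).
\item[(ii)] If \(d\geq2\) and \(b\geq0\), then \(\Delta(w-D)(a,b)\leq0\).
\end{enumerate}
\end{proposition}

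\begin{proof}
If the range of summation in \(G\) or \(D\) were frozen at its value for
\((a,b)\), the sum would have zero Laplacian by \eqref{eq:harmonic}. We need
only record the summand that is inserted or deleted at each neighbor. A
deleted target is occupied by one of the walks at time zero, so its summand is
\(\pm1\). For \(b\geq1\), and \(d\geq2\) in the last column, the contributions
are
\[
\begin{array}{c|cc}
\text{neighbor}&\text{to }\Delta G&\text{to }\Delta D\\ \hline
(a+1,b)&-1&1-2q_a(a+1,b)\\
(a-1,b)&2q_a(a-1,b)-1&1\\
(a,b+1)&2q_b(a,b+1)-1&-1\\
(a,b-1)&1&1-2q_b(a,b-1)
\end{array}
\]
Each probability in the table concerns a race between walks at distances \(1\)
and \(d\) from the target. Reading off the distance from the target to the
endpoint behind each walk gives
\begin{align*}
1-q_a(a-1,b)&=\phi_d(a,a),& q_b(a,b+1)&=\phi_d(N-b,N-b),\\
1-q_a(a+1,b)&=\phi_d(N-a,a),& q_b(a,b-1)&=\phi_d(b,N-b).
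\end{align*}
Since \(w\geq1\), we have \(a<N-b\) and \(b<N-a\). Lemma~\ref{lem:monotone}
now yields
\begin{align}
\Delta G&=2\phi_d(N-b,N-b)-2\phi_d(a,a)\leq0,\notag\\
\Delta D&=2\phi_d(N-a,a)-2\phi_d(b,N-b)\geq0.\label{eq:Dsub}
\end{align}
As \(\Delta w=0\) for \(b\geq1\), both claims follow in that case. For
\(b=0\), the last row of the table is replaced by a second copy of the third.
Then \(\Delta D=2\phi_d(N-a,a)-2\geq-2=\Delta w\), which completes (ii).
\end{proof}

\section{Outer gain, inner deficit, and quadratic barriers}
\label{sec:barriers}

\subsection{Lower bound for the gain}

\begin{proposition}[Outer gain]\label{prop:gain}
Throughout \(\mathcal T\),
\begin{equation}\label{eq:gain}
G(a,b)\geq\frac{(2d-1)\,w}{2N+1}.
\end{equation}
\end{proposition}

\begin{proof}
The inequality holds when \(d=0\) or \(w=0\), where \(G=0\). Next let \(b=0\)
and \(1\leq a<z\leq N\). The polynomial \(a^2-b^2\) has zero Laplacian, also
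on the row \(b=0\). Hence \(X^2-Y^2\), stopped at \(\sigma\wedge\tau^X_z\), is
a bounded martingale. It starts at \(a^2\), vanishes if the walks meet, and
never exceeds \(z^2\). By \eqref{eq:meeting},
\begin{equation}\label{eq:quadratic}
2q_z(a,0)-1\geq\frac{a^2}{z^2}.
\end{equation}
Since \(a^2/z^2\geq(4a^2-1)/(4z^2-1)\), a telescoping sum gives
\[
G(a,0)\geq\sum_{z=a+1}^N\frac{4a^2-1}{4z^2-1}
=\frac{(2a-1)(N-a)}{2N+1}.
\]
Thus \eqref{eq:gain} holds on all three sides of \(\mathcal T\). Its
right-hand side is harmonic for \(b\geq1\), because \(dw=N(a-b)-a^2+b^2\).
Apply Proposition~\ref{prop:super}(i) and Lemma~\ref{lem:minimum} on
\(\{b,d,w\geq1\}\).
\end{proof}

\subsection{Upper bound for the deficit}

The boundary values for the deficit are taken on the line \(d=2\), where there
is a single inner target.

\begin{lemma}[One inner target]\label{lem:square}
If \((b+2,b)\in\mathcal T\), then
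\[
D(b+2,b)\leq\frac1{2(2b+1)}.
\]
\end{lemma}

\begin{proof}
Put \(z=b+1\). Let \(S,S'\) be independent rate-one simple random walks on
\(\mathbb Z\), both started at \(b\). Realize \(X\) as the folding of \(2z-S\)
and \(Y\) as the folding of \(S'\). Then \(X\) wins \(z\) whenever \((S,S')\)
first leaves the square \((-z,z)^2\) through its right side. By symmetry in
the two coordinates, \(2q_z(b+2,b)\geq p\), where \(p\) is the probability of
leaving through the right side or the top.

Let \(\rho\) be the probability of leaving the square before visiting the line
\(S+S'=0\). Such an exit is through the right side or the top. From a point of
the line, reflection in the line shows that these two sides together have
probability \(1/2\). Hence \(p=(1+\rho)/2\). The martingale \(S+S'\) starts at
\(2b\), is zero on the line, and is at most \(2z-1=2b+1\) at the exit.
Optional stopping gives \(2b\leq(2b+1)\rho\), and so
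\[
D(b+2,b)=1-2q_z(b+2,b)\leq\frac{1-\rho}2\leq\frac1{2(2b+1)}.\qedhere
\]
\end{proof}

\begin{proposition}[Inner deficit]\label{prop:deficit}
Let \(N\geq3\). At every point of \(\mathcal T\) with \(d\geq2\),
\begin{equation}\label{eq:deficit}
D(a,b)\leq w-c_N\,w(N-d),
\qquad
c_N=\frac{2N-5}{2(N-2)^2}.
\end{equation}
\end{proposition}

\begin{proof}
Both sides vanish when \(w=0\). When \(d=2\) and \(w\geq1\), we have
\(w(2b+1)\geq w+2b=N-2\), so Lemma~\ref{lem:square} gives
\[
D\leq\frac{w}{2(N-2)}=w-c_N\,w(N-2).
\]
The polynomial \(w(N-d)=(N-a)^2-b^2\) has zero Laplacian, also on the row
\(b=0\). By Proposition~\ref{prop:super}(ii), Lemma~\ref{lem:minimum} applies
to \(w-D-c_Nw(N-d)\) on \(\{d\geq3,\ w\geq1\}\).
\end{proof}

\section{Pure and mixed equilibria of every finite path}
\label{sec:equilibria}

\begin{theorem}[Central advantage and equilibrium classification]
\label{thm:path}
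Let \(n=N+1\geq1\). If \(|a-N/2|<|b-N/2|\) and \(|a-b|\leq n/2\), then
\(A(a,b)>0\). In particular, each central vertex of \(P_n\) strictly defeats
each noncentral vertex.

Let \(C\) be the set of central vertices, so that \(C=\{m\}\) for \(n=2m+1\)
and \(C=\{m-1,m\}\) for \(n=2m\). Then \(C\) is the set of safe vertices, and
the set of optimal strategies is the set \(\mathcal P(C)\) of probability
measures on \(C\). The pure equilibria form \(C\times C\), and the mixed
equilibria form \(\mathcal P(C)\times\mathcal P(C)\).
\end{theorem}

\begin{proof}
After reflecting the path if necessary, the hypotheses on \(a,b\) say that
\((a,b)\in\mathcal T\), \(w\geq1\), and \(1\leq d\leq(N+1)/2\). If \(d=1\),
then \(D=0\), and \(G>0\) by \eqref{eq:gain}.

Let \(d\geq2\), so that \(N=d+w+2b\geq3\). Subtracting \eqref{eq:deficit} from
\eqref{eq:gain} gives
\begin{equation}\label{eq:combined}
2A(a,b)\geq w(N-d)\left(c_N-\frac2{2N+1}\cdot\frac{N-d+1}{N-d}\right).
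\end{equation}
Since \(N-d\geq(N-1)/2\), the expression in large parentheses is at least
\[
\frac{2N-5}{2(N-2)^2}-\frac{2(N+1)}{(2N+1)(N-1)}
=\frac{3N-11}{2(N-2)^2(N-1)(2N+1)},
\]
which is positive for \(N\geq4\). For \(N=3\), the only pair with \(d\geq2\)
and \(w\geq1\) is \((2,0)\). The first-jump equations
\[
q_1(2,0)=\tfrac14+\tfrac14q_1(3,0),\qquad q_1(3,0)=\tfrac12q_1(2,0)
\]
give \(q_1(2,0)=2/7\). Hence \(D(2,0)=3/7<4/9\leq G(2,0)\), by
\eqref{eq:quadratic}. This proves the first assertion.

A central vertex is within distance \(n/2\) of every vertex, so it strictly
defeats every noncentral one. Central vertices tie with each other by
\eqref{eq:symmetry}. Every measure on \(C\) is therefore optimal. A measure
that charges a noncentral vertex has negative payoff against any central
vertex, and is not optimal. The descriptions of the safe vertices and of the
equilibria follow. For \(P_1\) and \(P_2\), all vertices are central and
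\(A\) is identically zero.
\end{proof}

\begin{remark}
The restriction on \(|a-b|\) cannot simply be dropped. On \(P_5\), the
first-jump equations give
\[
\bigl(q_z(3,0)\bigr)_{0\leq z\leq4}
=\left(0,\tfrac1{13},\tfrac58,1,\tfrac{27}{34}\right),
\qquad A(3,0)=-\tfrac7{1768}.
\]
This computation is not used in any proof.
\end{remark}

\section{Reflected-Brownian limit and quadratic stability}\label{sec:limit}

Let \(Q_z(x,y)\) be the analogue of \(q_z\) for independent standard Brownian
motions reflected in \([0,1]\) and started at \(x\) and \(y\). Put
\(F(x,y)=\int_0^1Q_z(x,y)\,dz\). A probability measure \(\mu\) on \([0,1]\) is
\emph{\(\eta\)-optimal} if \(\int F(x,y)\,\mu(dx)\geq1/2-\eta\) for all \(y\),
and \emph{optimal} if this holds with \(\eta=0\).

\begin{theorem}[Uniform limit and quadratic midpoint stability]
\label{thm:brownian}
The function \(F\) is continuous on \([0,1]^2\), and
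\begin{equation}\label{eq:uniform}
\max_{0\leq a,b\leq N}
\left|\frac{U(a,b)}{N+1}-F\!\left(\frac aN,\frac bN\right)\right|
\longrightarrow0\qquad(N\to\infty).
\end{equation}
For every \(y\in[0,1]\),
\begin{equation}\label{eq:stability}
F\!\left(\frac12,y\right)-\frac12\geq\frac{(1-2y)^2}{144}.
\end{equation}
Every \(\eta\)-optimal \(\mu\) satisfies
\(\int(1-2x)^2\,\mu(dx)\leq144\eta\). In particular, \(\delta_{1/2}\) is the
only optimal strategy, and \((\delta_{1/2},\delta_{1/2})\) is the only mixed
equilibrium.
\end{theorem}

The proof occupies the next two subsections.

\subsection{Convergence of the payoff}

We use Donsker's theorem and Skorokhod's representation
theorem~\cite{billingsley} in the following form. Pairs of independent
rate-one simple random walks on \(\mathbb Z\), started at zero and rescaled as
\(S_{N^2t}/N\), can be realized so that they converge almost surely, locally
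uniformly in \(t\), to a pair of independent standard Brownian motions.

Suppose that \(a_N/N\to x\) and \(b_N/N\to y\), possibly along a subsequence.
Fix \(z\in(0,1)\setminus\{x,y\}\) and put \(z_N=\lfloor(N+1)z\rfloor\). For
large \(N\), the folded walk from \(a_N\) first hits \(z_N\) when the unfolded
walk leaves \((-z_N,z_N)\) if \(x<z\), or \((z_N,2N-z_N)\) if \(x>z\). The
reflected Brownian motion has the same description with \((-z,z)\) or
\((z,2-z)\). Almost surely, Brownian motion passes strictly beyond the
endpoint of an interval immediately after reaching it. The rescaled hitting
times of both walks therefore converge almost surely. Their limits are
independent and atomless, hence almost surely different, and so
\(q_{z_N}(a_N,b_N)\to Q_z(x,y)\). By bounded convergence,
\[
\frac{U(a_N,b_N)}{N+1}
=\int_0^1q_{\lfloor(N+1)z\rfloor}(a_N,b_N)\,dz\longrightarrow F(x,y).
\]
The same argument, applied to Brownian motions with converging starts, shows
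that \(F\) is continuous. If \eqref{eq:uniform} failed, a subsequence of
offending pairs with converging rescaled starts would contradict these two
facts.

\subsection{A sharper deficit bound and midpoint stability}

The bounds \eqref{eq:gain} and \eqref{eq:deficit} agree to leading order in
\(N\). To obtain an advantage of order \(N\), we first improve the estimate on
the row \(b=0\).

\begin{lemma}[Deficit against an endpoint]\label{lem:row}
For \(1\leq a\leq N\), we have \(D(a,0)\leq\frac49a+1\).
\end{lemma}

\begin{proof}
Fix \(0<z<a\), put \(\kappa=\pi/(2z)\), and stop both walks when one of them
hits \(z\). Then \(e^{-\kappa(X-z)}\cos(\kappa Y)\) is a nonnegative bounded
submartingale. Indeed, the generator multiplies it by
\(\cosh\kappa+\cos\kappa-2\geq0\) when \(X<N\), and by the larger factor
\(e^\kappa+\cos\kappa-2\) when \(X=N\). Its final value is at most one if
\(X\) wins and is zero if \(Y\) wins. Hence
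\[
q_z(a,0)\geq\psi(z/a),\qquad\psi(t)=e^{-\pi(1-t)/(2t)}.
\]
The function \(\psi\) increases to \(\psi(1)=1\), and \(1+s\leq e^s\) gives
\[
\int_0^1\psi(t)\,dt=\int_0^\infty\frac{e^{-\pi s/2}}{(1+s)^2}\,ds
\geq\frac1{2+\pi/2}>\frac5{18}.
\]
Thus \(\sum_{z=1}^{a-1}q_z(a,0)\geq5a/18-1\), and the claim follows from the
definition of \(D\).
\end{proof}

Let \(N\geq3\). Since \(c_N\geq1/N\), Proposition~\ref{prop:deficit} also
gives \(D(a,0)\leq a(N-a)/N\). Average this bound and that of
Lemma~\ref{lem:row}, with weights \(a/N\) and \(1-a/N\), to obtain
\[
D(a,0)\leq1+\frac{a(N-a)}N\left(\frac49+\frac aN\right).
\]
In the coordinates \(u=a-N/2\) and \(v=N/2-b\), the right-hand side is the
value of \(1+\Psi\) on the row \(b=0\), where
\[
\Psi=\frac{v^2-u^2}N\left(\frac{17}{18}+\frac{2uv}{N^2}\right).
\]
We have \(\Psi\geq0\) on \(\mathcal T\), because \(|u|\leq v\leq N/2\) there.
Also \(\Delta\Psi=0\) for \(b\geq1\), because
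\(\Delta(uv^3)=\Delta(u^3v)=6uv\). Recall that \(D=0\) when \(d\leq1\) or
\(w=0\). By \eqref{eq:Dsub}, Lemma~\ref{lem:minimum} applies to \(1+\Psi-D\)
on \(\{b\geq1,\ d\geq2,\ w\geq1\}\). Hence \(D\leq1+\Psi\) throughout
\(\mathcal T\).

Take \(N\) even and \(a=N/2\), so that \(u=0\) and \(v=w=d\). With
\eqref{eq:split} and \eqref{eq:gain}, this gives
\[
2A\!\left(\frac N2,b\right)
\geq\frac{(2d-1)d}{2N+1}-\frac{17d^2}{18N}-1.
\]
For \(y\leq1/2\), choose \(b=\lfloor Ny\rfloor\), divide by \(2(N+1)\), and
use \eqref{eq:uniform}. The result is \(F(1/2,y)-1/2\geq(1/2-y)^2/36\), which
is \eqref{eq:stability}. Reflection covers \(y\geq1/2\).

Finally, \(F(x,1/2)=1-F(1/2,x)\). Testing an \(\eta\)-optimal \(\mu\) against
the midpoint therefore gives \(\int(1-2x)^2\,\mu(dx)\leq144\eta\). So only
\(\delta_{1/2}\) can be optimal, and it is optimal by \eqref{eq:stability}.
Since each player can guarantee \(1/2\), the mixed equilibria are exactly the
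pairs of optimal strategies. This completes the proof of
Theorem~\ref{thm:brownian}.\qed

\end{document}
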